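# Distributionally Robust PAC-Bayesian Control with the Exact Worst-Case Risk

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give PAC-Bayesian certificates for controllers whose deployment distribution differs from the training distribution. The certificate of Herceg and Antunes requires a Lipschitz, sub-Gaussian loss and a type-1 Wasserstein ball, and its Lipschitz penalty can remain conservative however much data is collected. We replace that penalty by the exact worst-case empirical risk. Our bound covers general transport costs, several simultaneous transport budgets, and non-Lipschitz losses with heavy tails. In the sub-Gaussian case it covers any ambiguity set with a finite-dimensional convex dual, and its complexity term has the optimal leading constant. The term contains no $\log n$ and needs no bound on the dual variables. Under the assumptions of Herceg and Antunes, a special case improves their bound at every sample size. For linear systems with quadratic cost, we certify a deterministic controller using only the data and a kurtosis bound.

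## I. Introduction

A controller learned from data is evaluated on finitely many disturbance realizations, and these may come from a different environment than the one in which it will operate. A performance certificate must account for both errors. Once the sample is large, it should also approach the true worst-case performance.

PAC-Bayesian theory bounds the sampling error of randomized controllers. Herceg and Antunes [1] added distribution shift by combining the bound of Casado et al. [2] with Kantorovich–Rubinstein duality. They left more general ambiguity sets and squared-norm costs open. Later work treats quadratic costs for Gaussian disturbances [3] and for unknown linear systems [4], without a Wasserstein shift. PAC-Bayes bounds are also known for the conditional value at risk [5] and for $f$-entropic risks [6].

In distributionally robust optimization, Lee and Raginsky [7] compare empirical and population worst-case risks for bounded losses on bounded spaces. Azizian et al. [8] and Le and Malick [9] work on compact spaces and certify a slightly smaller radius than the one used in training, within an admissible range of radii. Gao [10] allows unbounded losses and certifies the nominal risk. Birrell and Shen [11] prove concentration inequalities for transport costs used in adversarial training. A recurring difficulty is that the optimal dual multiplier depends on the data. General results on sample average approximation handle such dependence through continuity moduli or subgradient moments [12], [13]. For a quadratic cost, these can blow up at the boundary of the dual domain.

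We show that convexity in the multiplier suffices, together with a condition on the value of the dual integrand at each fixed multiplier.

**Contributions:** First, for an ambiguity set with $k$ dual variables, we bound the population worst-case risk by the empirical worst-case risk plus

$$
\sqrt{\frac{2\,\mathbb E_Q[\sigma^2]}{n}\Big(x+(k+1)\log\big(100+\tfrac{25x}{k+1}\big)\Big)},\qquad x=\mathrm{KL}(Q\|P)+\log\tfrac1\delta .
$$

For transport ambiguity sets this holds under a second-moment condition. Second, we prove that the leading constant is optimal for certificates of this form, as is the order of the additive correction when $k\ge4$. Third, we verify the assumptions in System Level Synthesis (SLS) form, both for the disturbance models of [1] and for quadratic costs with heavy-tailed disturbances.

Section II sets up the problem. Section III proves the main theorem and its sharpness. Section IV treats linear systems, and Section V evaluates the bounds in an example.

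**Notation:** $\|\cdot\|$ is the Euclidean norm, $\|\cdot\|_{\rm op}$ is the operator norm, and $a_+=\max\{a,0\}$. Vector inequalities are componentwise. Functions of the controller and the data are assumed jointly measurable.

## II. Problem formulation

### A. System Dynamics and Control

Let $\mathcal K$ be a class of controllers, $\mathcal Z\subseteq\mathbb R^d$ a closed set of uncertainty realizations, and $\ell:\mathcal K\times\mathcal Z\to\mathbb R_+$ a rollout loss. We observe $S=(Z_1,\dots,Z_n)\sim\mathcal D^n$. Its empirical distribution is $\widehat{\mathcal D}$, and the empirical risk is $\widehat R_S(K)=\frac1n\sum_i\ell(K,Z_i)$.

The deployment distribution lies in an ambiguity set $\mathcal A(\mathcal D)$ containing $\mathcal D$. We want to certify

$$
R^\star(K):=\sup_{\mathcal D'\in\mathcal A(\mathcal D)}\mathbb E_{Z\sim\mathcal D'}[\ell(K,Z)].
$$

### B. Probability

A random variable $X$ is $\sigma$-sub-Gaussian if $\mathbb Ee^{t(X-\mathbb EX)}\le e^{t^2\sigma^2/2}$ for all real $t$. We use the following standard facts [14].

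- A variable with values in an interval of length $b$ is $b/2$-sub-Gaussian (Hoeffding's lemma).
- An $L$-Lipschitz function of a standard Gaussian vector $\zeta$ is $L$-sub-Gaussian.
- $\operatorname{Var}h(\zeta)\le\mathbb E\|\nabla h(\zeta)\|^2$ for locally Lipschitz, square-integrable $h$ (Poincaré inequality).
- $\mathbb E_Qh\le\mathrm{KL}(Q\|P)+\log\mathbb E_Pe^h$ for $h$ bounded below (change of measure).

### C. Distributional robustness and transport costs

**Definition 1 (Dual description).** A *dual description of order $k\ge0$* assigns to each $K$ a nonempty convex set $\Lambda_K\subseteq\mathbb R^k$ and a function $f_K:\Lambda_K\times\mathcal Z\to\mathbb R$, convex in $\lambda$ and $\mathcal D$-integrable in $z$, such that

$$
R^\star(K)\le m(K):=\inf_{\lambda\in\Lambda_K}\mathbb E_{\mathcal D}f_K(\lambda,Z).
$$

Its *empirical robust risk* is

$$
\widehat R^\star_S(K):=\inf_{\lambda\in\Lambda_K}\frac1n\sum_{i=1}^nf_K(\lambda,Z_i).
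$$

The description is *exact* if $m(K)=R^\star(K)$ and $\widehat R^\star_S(K)$ is the worst-case risk over $\mathcal A(\widehat{\mathcal D})$. □

The main example is a *transport set*. Let $k\ge1$, let $c:\mathcal Z^2\to\mathbb R_+^k$ be continuous with $c(z,z)=0$, and fix budgets $\rho\in(0,\infty)^k$. Define

$$
\mathcal A(\mu):=\{\operatorname{law}(Z'):\ Z\sim\mu,\ \mathbb E\,c(Z,Z')\le\rho\}.
$$

The type-$p$ Wasserstein ball of radius $r$ is the case $k=1$, $c(z,z')=\|z-z'\|^p$, $\rho=r^p$. Several budgets can limit the shift separately in different channels or time steps, as in [15].

For $\lambda\in\mathbb R^k_+$, define the envelope

$$
\ell_\lambda(K,z):=\sup_{z'\in\mathcal Z}\{\ell(K,z')-\lambda^\top c(z,z')\}\ \ge\ \ell(K,z).
$$

It is convex and nonincreasing in $\lambda$. Let $\Lambda_K$ be the interior of $\{\lambda\ge0:\ell_\lambda(K,\cdot)\not\equiv\infty\}$.

Whenever we use a transport set, we assume that $\ell(K,\cdot)$ is lower semicontinuous, that $\Lambda_K\neq\emptyset$, and that $\ell_\lambda(K,\cdot)$ is finite and $\mathcal D$-integrable for $\lambda\in\Lambda_K$. Then $\Lambda_K$ is the interior of the convex set of multipliers whose envelope is everywhere finite. Hence it is convex, and $\Lambda_K+\mathbb R_+^k\subseteq\Lambda_K$.

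The following duality is standard (see [16], [17] for $k=1$). We include a short proof.

**Proposition 1 (Transport duality).** *For a transport set, $f_K(\lambda,z)=\lambda^\top\rho+\ell_\lambda(K,z)$ is an exact dual description of order $k$.*

*Proof.* Suppress $K$ and let $\mu$ be $\mathcal D$ or $\widehat{\mathcal D}$. Let $V(r)$ be the worst-case risk around $\mu$ with budgets $r\in\mathbb R^k_+$. Since $\ell(z')\le\ell_\lambda(z)+\lambda^\top c(z,z')$, we have $V(r)\le\lambda^\top r+\mathbb E_\mu\ell_\lambda<\infty$ for every $\lambda\in\Lambda$.

For the reverse inequality, note that $V$ is concave and nondecreasing, so it has a supergradient $\lambda\ge0$ at $\rho$. Every coupling with first marginal $\mu$ and finite expected costs then satisfies

$$
\mathbb E[\ell(Z')-\lambda^\top c(Z,Z')]\le V(\rho)-\lambda^\top\rho .
$$

Let $(q_i)$ be dense in $\mathcal Z$. Choose $Z'$ to maximize the integrand among $Z$ and those $q_i$, $i\le N$, with $\|c(Z,q_i)\|\le N$. The maximum is nonnegative, and by lower semicontinuity it increases to $\ell_\lambda(Z)$ as $N\to\infty$. Thus $\lambda^\top\rho+\mathbb E_\mu\ell_\lambda\le V(\rho)$. Adding $\varepsilon>0$ to each coordinate of $\lambda$ moves it into $\Lambda$ and increases the left side by at most $\varepsilon\sum_j\rho_j$. ∎

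### D. PAC-Bayesian Learning Theory

Fix a data-independent prior $P$ on $\mathcal K$ and $\delta\in(0,1)$. Given a proxy $\sigma(K)\ge0$, a *posterior* is any distribution $Q$ with $\mathrm{KL}(Q\|P)<\infty$ and $\mathbb E_Q[\sigma^2]<\infty$. Write

$$
x_Q:=\mathrm{KL}(Q\|P)+\log(1/\delta).
$$

**Theorem 1 (Theorem 2 of [1]).** *Let $n\ge2$ and let $\mathcal A$ be the type-1 Wasserstein ball of radius $\rho$. Suppose that $\ell(K,\cdot)$ is $L(K)$-Lipschitz and that $\ell(K,Z)$ is $\sigma(K)$-sub-Gaussian under $\mathcal D$. With probability at least $1-\delta$, every posterior satisfies*

$$
\mathbb E_QR^\star\le\mathbb E_Q[\widehat R_S+\rho L]+\sqrt{\frac{2\,\mathbb E_Q[\sigma^2]\,(x_Q+\log n)}{n-1}} .\tag{1}
$$

In our terms, this theorem uses the description $f_K=\ell(K,\cdot)+\rho L(K)$ of order $0$. In general that description is not exact.

### E. Problem statement

We seek a version of (1) for descriptions of any order, and in particular for exact ones. Applying a nominal PAC-Bayes bound at a fixed multiplier is not enough, because the multiplier that determines $\widehat R_S^\star(K)$ depends on both $K$ and $S$.

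## III. Distributionally robust PAC-Bayes with the exact risk

**Assumption 1 (Environment).** For each $K$, one of the following holds under $\mathcal D$.

**(a)** $f_K(\lambda,Z)$ is $\sigma(K)$-sub-Gaussian for every $\lambda\in\Lambda_K$.

**(b)** The description is that of Proposition 1, and for some finite $s(K),\kappa(K)$,

$$
\mathbb E[\ell_\lambda(K,Z)^2]\le s(K)^2+\kappa(K)^2\big(\mathbb E\,\ell_\lambda(K,Z)\big)^2\qquad\text{for all }\lambda\in\Lambda_K .
$$

In this case we set $\sigma(K)^2:=s(K)^2+\kappa(K)^2R^\star(K)^2$. □

Case (b) requires no exponential moment, and it allows the variance of the envelope to be unbounded over $\Lambda_K$.

### A. Concentration of the empirical robust risk

The first lemma converts a minimum into an integral. Its device of shrinking the domain toward a minimizer comes from universal portfolios and online convex optimization [18], [19].

**Lemma 1.** *Let $\Omega\subseteq\mathbb R^k$ be convex with nonempty interior, and let $F,\Psi:\Omega\to\mathbb R$ be convex. Let $m\in\mathbb R$, $t>0$ and $\tau\in(0,1)$, and put $\beta=t/(1-\tau)$ and $\alpha=\tau\beta$. Suppose that $J:=\int_\Omega e^{-\alpha(F-m)}<\infty$ and that $\Psi-F$ is integrable under the density $p=e^{-\alpha(F-m)}/J$. Then*

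$$
e^{t(m-\inf\Psi)}\le\frac1{\tau^kJ}\int_\Omega\exp\Big(\beta\big(m-\Psi(\lambda)\big)+\alpha\,\mathbb E_p[\Psi-F]\Big)\,d\lambda .\tag{2}
$$

*Proof.* Fix $\lambda_0\in\Omega$. The map $\lambda\mapsto(1-\tau)\lambda_0+\tau\lambda$ sends $\Omega$ into itself and has Jacobian $\tau^k$. By convexity of $\Psi$,

$$
\int_\Omega e^{-\beta\Psi}\ge\tau^ke^{-t\Psi(\lambda_0)}\int_\Omega e^{-\alpha\Psi}.
$$

Jensen's inequality gives

$$
\int_\Omega e^{-\alpha\Psi}=Je^{-\alpha m}\,\mathbb E_pe^{-\alpha(\Psi-F)}\ge Je^{-\alpha m-\alpha\mathbb E_p[\Psi-F]}.
$$

Combine these bounds, use $t+\alpha=\beta$, and take the supremum over $\lambda_0$. ∎

We apply the lemma with $F$ equal to the population dual objective. The normalizer $J$ then cancels, which is why the size of the dual domain never appears.

**Lemma 2.** *Under Assumption 1, for every $K$, $t\ge0$ and $\varepsilon\in(0,1)$,*

$$
\mathbb E_S\exp\Big(t\big(m(K)-\widehat R_S^\star(K)\big)\Big)\le\Big(\frac4\varepsilon\Big)^k\exp\Big(\frac{t^2\sigma(K)^2}{2n(1-\varepsilon)}\Big).\tag{3}
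$$

*Proof.* Suppress $K$ and take $t>0$. Write $F(\lambda)=\mathbb Ef(\lambda,Z)\ge m$ and $\widehat F(\lambda)=\frac1n\sum_if(\lambda,Z_i)$.

*Case (a).* For each $\lambda$, the variable $\xi(\lambda)=\widehat F(\lambda)-F(\lambda)$ is centered and $\sigma/\sqrt n$-sub-Gaussian. This proves (3) if $\Lambda$ is a point. Otherwise we work in the affine hull of $\Lambda$, which can only lower $k$, and so assume that $\Lambda$ has nonempty interior.

Let $\Omega$ be a full-dimensional polytope in that interior. Both $F$ and $\widehat F$ are continuous on $\Omega$, so Lemma 1 applies with $\Psi=\widehat F$. The integrand in (2) is

$$
e^{-\beta(F(\lambda)-m)}\,e^{-\beta\xi(\lambda)+\alpha\mathbb E_p\xi}.
$$

By convexity of the exponential, the second factor is at most

$$
\frac{\beta}{\alpha+\beta}e^{-(\alpha+\beta)\xi(\lambda)}+\frac{\alpha}{\alpha+\beta}\mathbb E_pe^{(\alpha+\beta)\xi}.
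$$

Since $p$ does not depend on $S$, the expectation of this expression is at most $e^{(\alpha+\beta)^2\sigma^2/(2n)}$. The first factor integrates to at most $J$, because $F\ge m$ and $\beta\ge\alpha$. Hence

$$
\mathbb E_Se^{t(m-\inf_\Omega\widehat F)}\le\tau^{-k}\exp\Big(\frac{t^2\sigma^2}{2n}\Big(\frac{1+\tau}{1-\tau}\Big)^2\Big).
$$

Take $\tau=\varepsilon/4$ and use $(1-\tau)^2/(1+\tau)^2\ge1-4\tau$. Now let $\Omega$ increase to the interior of $\Lambda$. A convex function has the same infimum over $\Lambda$ as over its interior, so monotone convergence gives (3).

*Case (b).* The term $\mathbb E_p\xi$ may now have no exponential moment. We therefore downweight large observations, in the spirit of Catoni [20]. The weights do not depend on $\lambda$, so they preserve convexity. They are used only in the proof.

We need the inequality

$$
\exp\Big(\frac{v-u}{1+v}\Big)\le1+v-u+\frac{u^2}2\qquad(u,v\ge0).\tag{4}
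$$

To prove it, let $h=(v-u)/(1+v)$. If $u\le v$, then $0\le h<1$ and

$$
e^h\le\frac1{1-h}=1+\frac{v-u}{1+u}\le1+v-u.
$$

If $u>v$, then $e^h\le1+h+h^2/2$, where $h\le v-u+(u-v)v$ and $h^2\le(u-v)^2$. Since $(u-v)v+(u-v)^2/2=(u^2-v^2)/2$, inequality (4) follows.

Put $G(\lambda)=\mathbb E\ell_\lambda(Z)$, so that $F=\lambda^\top\rho+G$, and take $\Omega=\Lambda$. Since $F\ge\lambda^\top\rho$, both $J$ and $\mathbb E_pF$ are finite. For $\lambda_0\in\Lambda$ and $\eta\in\mathbb R^k_+$, monotonicity of the envelope gives $F(\lambda_0+\eta)\le F(\lambda_0)+\eta^\top\rho$. Integrating over $\eta$ and letting $F(\lambda_0)\to m$ yields

$$
J\ge\prod_{j=1}^k(\alpha\rho_j)^{-1}.\tag{5}
$$

Define $v(z)=\frac\alpha n\int_\Lambda\ell_\lambda(z)p(\lambda)\,d\lambda$. Then $n\,\mathbb Ev(Z)=\alpha\mathbb E_pG<\infty$, so every $v(Z_i)$ is almost surely finite. Set

$$
\Psi(\lambda)=\lambda^\top\rho+\frac1n\sum_{i=1}^n\frac{\ell_\lambda(Z_i)}{1+v(Z_i)} .
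$$

This function is convex and $p$-integrable, and $\Psi\le\widehat F$ because $\ell_\lambda\ge0$. Moreover,

$$
\alpha\,\mathbb E_p[\Psi-F]=\sum_{i=1}^n\frac{v(Z_i)}{1+v(Z_i)}-n\,\mathbb Ev(Z).
$$

Fix $\lambda$. Let $\vartheta=1$ if $G(\lambda)\le m$, and $\vartheta=m/G(\lambda)$ otherwise. Put $u(z)=\beta\vartheta\ell_\lambda(z)/n$. Since $m=R^\star$, Assumption 1(b) gives

$$
n\,\mathbb Eu(Z)=\beta\min\{G(\lambda),m\},\qquad n\,\mathbb E[u(Z)^2]\le\beta^2\sigma^2/n .
$$

As $\vartheta\le1$, the exponent in (2) is at most

$$
\beta(m-\lambda^\top\rho)-n\,\mathbb Ev(Z)+\sum_{i=1}^n\frac{v(Z_i)-u(Z_i)}{1+v(Z_i)} .
$$

By independence, (4), and $1+a\le e^a$, the expected integrand in (2) is therefore at most

$$
e^{\beta(m-\lambda^\top\rho-\min\{G(\lambda),m\})}\,e^{\beta^2\sigma^2/(2n)}\le\Big(e^{-\beta(F(\lambda)-m)}+e^{-\beta\lambda^\top\rho}\Big)e^{\beta^2\sigma^2/(2n)} .
$$

The first term in parentheses integrates to at most $J$. The second integrates to at most $\prod_j(\beta\rho_j)^{-1}$, which is at most $\tau^kJ$ by (5). Thus

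$$
\mathbb E_Se^{t(m-\inf\widehat F)}\le(\tau^{-k}+1)\exp\Big(\frac{t^2\sigma^2}{2n(1-\tau)^2}\Big).
$$

Take $\tau=\varepsilon/2$. Then $(1-\tau)^2\ge1-\varepsilon$, and $\tau^{-k}+1\le(4/\varepsilon)^k$ because $k\ge1$. ∎

### B. The robust PAC-Bayes bound

For $y\ge0$, define

$$
\Gamma_k(y):=\log\Big(\frac1{2\cdot6^k}\int_0^1a^ke^{(1-a)y}\,da\Big).
$$

As a log-Laplace transform, $\Gamma_k$ is convex. It is also strictly increasing, negative at $0$, and unbounded. Let $\gamma_k$ be its inverse. The first two cases are

$$
\Gamma_0(y)=\log\frac{e^y-1}{2y},\qquad\Gamma_1(y)=\log\frac{e^y-1-y}{12y^2}.
$$

**Theorem 2 (DR-PAC-Bayes with the exact risk).** *Let $n\ge1$, and suppose that a dual description of order $k$ satisfies Assumption 1. With probability at least $1-\delta$ over $S\sim\mathcal D^n$, every posterior $Q$ satisfies*

$$
\mathbb E_QR^\star\le\mathbb E_Q\widehat R_S^\star+\sqrt{\frac{2\,\mathbb E_Q[\sigma^2]\,\gamma_k(x_Q)}{n}} .\tag{6}
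$$

*Moreover, for all $x\ge0$,*

$$
\gamma_k(x)\le x+(k+1)\log\Big(100+\frac{25x}{k+1}\Big).\tag{7}
$$

*Proof.* We first turn Lemma 2 into a bound on the squared deviation of one controller, using the usual Gaussian linearization. A change of measure then gives uniformity in $Q$.

Let $X=\sqrt n\,(m-\widehat R_S^\star)/\sigma$ and $Y=X_+^2/2$, both functions of $(K,S)$. If $\sigma(K)=0$, letting $t\to\infty$ in (3) shows that $m\le\widehat R^\star_S$ almost surely, and we set $X=0$. By Fubini's theorem, for almost every $S$,

$$
R^\star\le\widehat R_S^\star+\sigma\sqrt{2Y/n}\qquad\text{for $P$-almost every }K.\tag{8}
$$

Fix $K$ and $0<\varepsilon<a<1$, and let $\zeta\sim\mathcal N(0,1)$ be independent of $S$. Then

$$
e^{(1-a)Y}=\mathbb E_\zeta\cosh\big(\sqrt{1-a}\,|\zeta|X_+\big)\le1+\tfrac12\mathbb E_\zeta e^{\sqrt{1-a}\,|\zeta|X}.
$$

Apply (3) conditionally on $\zeta$. Using $\mathbb Ee^{b\zeta^2/2}=(1-b)^{-1/2}$ with $b=(1-a)/(1-\varepsilon)$, we get

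$$
\mathbb E_Se^{(1-a)Y}\le1+\tfrac12(4/\varepsilon)^k(a-\varepsilon)^{-1/2}.
$$

Multiply by $a^k$ and integrate over $a\in(0,1)$. For $k=0$, letting $\varepsilon\to0$ bounds the integral by $2$. For $k\ge1$, taking $\varepsilon=3a/4$ bounds it by $\frac1{k+1}+2(16/3)^k\le2\cdot6^k$. In both cases, $\mathbb E_Se^{\Gamma_k(Y)}\le1$.

By Markov's inequality, $\mathbb E_Pe^{\Gamma_k(Y)}\le1/\delta$ with probability at least $1-\delta$. On this event, Jensen's inequality and the change of measure give, for every posterior,

$$
\Gamma_k(\mathbb E_QY)\le\mathbb E_Q\Gamma_k(Y)\le x_Q .
$$

Thus $\mathbb E_QY\le\gamma_k(x_Q)$. Integrating (8) under $Q$ and applying Cauchy–Schwarz proves (6).

For (7), put $j=k+1$. If $y\ge j$, restricting the integral in $\Gamma_k$ to $[0,j/y]$ bounds it below by $e^{y-j}(j/y)^j/j$. Since $2\cdot6^kj\le7^j$ and $7e<20$,

$$
\Gamma_k(y)\ge y-j\log(20y/j).
$$

Take $u=x/j$ and $y=x+j\log(100+25u)$. The inequality $\log(100+25u)\le5+u/4$ gives $20y/j\le100+25u$. Hence $\Gamma_k(y)\ge x$. ∎

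For an exact description, $\mathbb E_S\widehat R_S^\star(K)\le R^\star(K)$, because the expectation of an infimum is at most the infimum of the expectations. For a fixed posterior, the expected certificate (6) therefore exceeds the true robust risk by $O(n^{-1/2})$. The certificate (1) retains the gap $\mathbb E_Q[\mathbb E_{\mathcal D}\ell+\rho L-R^\star]$ for all $n$.

The order-$0$ case improves (1) even when this gap is zero.

**Corollary 1.** *Under the assumptions of Theorem 1, inequality (1) holds with $(x_Q+\log n)/(n-1)$ replaced by $\gamma_0(x_Q)/n$. The latter is strictly smaller for all $n\ge2$, $\delta$ and $Q$.*

*Proof.* Apply Theorem 2 to $f_K=\ell(K,\cdot)+\rho L(K)$. For the comparison, put $y=\frac n{n-1}(x_Q+\log n)\ge2\log2$. Since $y/n\ge1+\log(y/n)$,

$$
x_Q=y-y/n-\log n\le y-\log y-1 .
$$

On the other hand, $1-e^{-y}\ge3/4$ gives

$$
\Gamma_0(y)\ge y-\log y+\log(3/8)>y-\log y-1 .
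$$

Hence $\gamma_0(x_Q)<y$. ∎

The $\log n$ term in nominal PAC-Bayes bounds has been reduced before (see [21] and the discussion in [2]). The main content of Theorem 2 is the case $k\ge1$.

### C. Sharpness

**Theorem 3 (Lower bound).** *For every $k\ge1$ and $N\ge2$, there is a problem with $N$ controllers and an exact description of order $k$, satisfying Assumption 1(a) with $\sigma\equiv1$, that has the following property. Suppose that numbers $y_n\ge0$ satisfy, for all large $n$,*

$$
\Pr\Big(R^\star(K)\le\widehat R_S^\star(K)+\sqrt{2y_n/n}\ \text{ for all }K\Big)\ge\tfrac12 .
$$

*Then $y=\liminf_n y_n$ satisfies $y\ge(1-o(1))\log N$ as $N\to\infty$. If $k\ge4$ and $r=\lfloor k/2\rfloor-1$, then*

$$
y\ge\log N+r\log\Big(1+\max\Big\{\frac12,\frac{\log N}r\Big\}\Big).\tag{9}
$$

*Proof.* Let $\mathcal Z$ consist of all $z=(z^1,\dots,z^N)$ with $z^K\in\mathbb R^k$ and $\|z^K\|\le\sqrt k$. Let $\mathcal D$ be uniform on $\{\pm1\}^{kN}$, and set $\ell(K,z)=\sqrt k-\|z^K\|$. Let $\mathcal A(\mu)$ contain all distributions on $\mathcal Z$ with the same mean as $\mu$. By Jensen's inequality, the worst-case risk around $\mu$ is attained at a point mass and equals

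$$
\sqrt k-\|\mathbb E_\mu Z^K\|=\inf_{\|\lambda\|\le1}\mathbb E_\mu\big[\sqrt k-\lambda^\top Z^K\big].
$$

This description is exact, and its integrands are $1$-sub-Gaussian under $\mathcal D$.

We have $R^\star(K)-\widehat R_S^\star(K)=\|\frac1n\sum_iZ_i^K\|$. By the central limit theorem, the variables $n(R^\star(K)-\widehat R_S^\star(K))^2$ converge jointly to $N$ independent $\chi^2_k$ variables. We may assume $y<\infty$. Passing to a subsequence gives $\Pr(\chi_k^2\le2y)^N\ge1/2$, and hence $\Pr(\chi_k^2>2y)\le1/N$. The first claim follows because $\Pr(\chi^2_k>2y)\ge\Pr(\chi^2_1>2y)=e^{-(1+o(1))y}$.

For $k\ge4$, let $W$ be Poisson with mean $y$. Then

$$
\frac1N\ge\Pr(\chi^2_{2r+2}>2y)=\Pr(W\le r)=e^{-y}\sum_{i=0}^r\frac{y^i}{i!}\ge e^{-y}\Big(1+\frac yr\Big)^r .
$$

So $y\ge\log N+r\log(1+y/r)$, and in particular $y\ge\log N$. Also $\Pr(W\ge r+1)\ge1/2$, so Markov's inequality gives $y\ge r/2$. Substituting these two bounds proves (9). ∎

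With a uniform prior and $\delta=1/2$, Theorem 2 permits $y_n=\gamma_k(\log2N)$. Hence the constant $2$ in (6) cannot be lowered. For $k\ge4$, both (7) and (9) have the form

$$
\log N+\Theta\Big(k\log\big(2+\tfrac{\log N}k\big)\Big)
$$

with universal constants. In particular, no bound of this form can cover all convex ambiguity sets without depending on their complexity.

**Remark 1 (Nominal tails do not suffice).** The exact risk cannot be used under the assumptions of Theorem 1 alone. On $\mathbb R$, take the type-1 ball of radius $1$ and

$$
\mathcal D=(1-q)\delta_0+q\,\delta_{1/q^2},\qquad\ell(z)=\min\{(z-q^{-2})_+,\,1/q\}.
$$

The loss is $1$-Lipschitz and vanishes almost surely, so its nominal proxy is $0$. Moving the rare atom by $1/q$ shows that $R^\star=1$. With probability $(1-q)^n$, all samples are zero. The exact empirical risk is then at most $q$, because $\ell(z)\le q|z|$. Letting $q\to0$ shows that some condition beyond the nominal one is necessary.

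## IV. System Level Synthesis and Tractable Certificates

### A. Finite-horizon LTI specialization

Consider $x_{t+1}=Ax_t+Bu_t+w_t$ over a finite horizon, under causal linear feedback. Stack the initial state and the disturbances into $\mathbf w\in\mathbb R^d$. The stacked states and inputs are $\Phi_x\mathbf w$ and $\Phi_u\mathbf w$, and the achievable causal pairs $(\Phi_x,\Phi_u)$ form an affine space [22]. Following [1], we use affine coordinates $\theta$ on this space as the hypothesis. For cost weights $Q_c,R_c$, the map

$$
M(\theta)=\begin{bmatrix}Q_c^{1/2}\Phi_x(\theta)\\R_c^{1/2}\Phi_u(\theta)\end{bmatrix}
$$

is affine in $\theta$.

### B. Controller-dependent concentration certificates

The nominal proxies derived in [1] remain valid for every envelope.

**Proposition 2 (Norm-type losses).** *Let $\ell(\theta,\mathbf w)=\phi(\|M(\theta)\mathbf w\|)$, where $\phi\ge0$ is $1$-Lipschitz, and consider a transport set.*

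1. *If $\mathcal Z$ is the centered ball of radius $r$, Assumption 1(a) holds with $\sigma(\theta)=\frac r2\|M(\theta)\|_{\rm op}$.*
2. *Suppose that $\mathcal Z=\mathbb R^d$ and $c(\mathbf w,\mathbf w')=\bar c(\mathbf w'-\mathbf w)$, where $\sum_j\bar c_j(h)\ge a\|h\|-b$ for some $a,b>0$. If $\mathcal D=\mathcal N(\mu,\Sigma)$, Assumption 1(a) holds with $\sigma(\theta)=\|M(\theta)\Sigma^{1/2}\|_{\rm op}$. For any $\mathcal D$ with finite covariance $\Sigma$, Assumption 1(b) holds with $\kappa=1$ and $s(\theta)^2=\operatorname{tr}(M(\theta)\Sigma M(\theta)^\top)$.*

*Proof.* Every envelope takes values between $\inf\ell$ and $\sup\ell$. In part 1, these differ by at most $r\|M\|_{\rm op}$, so Hoeffding's lemma applies.

In part 2, $\ell_\lambda(\mathbf w)=\sup_h\{\ell(\mathbf w+h)-\lambda^\top\bar c(h)\}$. Therefore

$$
\ell_\lambda(\mathbf w)\le\ell_\lambda(\mathbf w')+\|M(\mathbf w-\mathbf w')\| .
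$$

Each envelope is thus finite everywhere or nowhere, and the growth condition makes it finite for large $\lambda$. For $\mathbf w=\mu+\Sigma^{1/2}\zeta$, a finite envelope is $\|M\Sigma^{1/2}\|_{\rm op}$-Lipschitz in $\zeta$, which proves the Gaussian claim. For general $\mathcal D$ and an independent copy $\mathbf w'$,

$$
\operatorname{Var}\ell_\lambda(\mathbf w)\le\tfrac12\mathbb E\|M(\mathbf w-\mathbf w')\|^2=\operatorname{tr}(M\Sigma M^\top).\qquad∎
$$

Next we treat the quadratic cost, to which Theorem 1 does not apply on $\mathbb R^d$. We use the fourth-moment condition employed by Oliveira [23] for sample covariance matrices:

$$
\mathbb E(h^\top\mathbf w)^4\le\kappa^2\big(\mathbb E(h^\top\mathbf w)^2\big)^2<\infty\qquad\text{for all }h\in\mathbb R^d.\tag{10}
$$

Every Gaussian law satisfies (10) with $\kappa^2=3$, whatever its mean and covariance. A centered multivariate Student law with $\nu>4$ degrees of freedom satisfies it with $\kappa^2=3(\nu-2)/(\nu-4)$.

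**Proposition 3 (Quadratic loss).** *Let $\mathcal Z=\mathbb R^d$ and $\ell(\theta,\mathbf w)=\|M(\theta)\mathbf w\|^2$. Consider the transport set with costs*

$$
c_j(\mathbf w,\mathbf w')=(\mathbf w-\mathbf w')^\top C_j(\mathbf w-\mathbf w'),\qquad C_j\succeq0,\quad\textstyle\sum_jC_j\succ0 .
$$

*Under (10), Assumption 1(b) holds with $s=0$, so that $\sigma(\theta)=\kappa R^\star(\theta)$.*

*Proof.* Put $H=M^\top M$ and $C_\lambda=\sum_j\lambda_jC_j$. The envelope is identically infinite unless $C_\lambda\succeq H$. If $C_\lambda\succ H$, completing the square gives

$$
\ell_\lambda(\mathbf w)=\mathbf w^\top H_\lambda\mathbf w,\qquad H_\lambda=H+H(C_\lambda-H)^{-1}H\succeq0 .
$$

Since $\sum_jC_j\succ0$, it follows that $\Lambda_\theta=\{\lambda>0:C_\lambda\succ H\}\ne\emptyset$. Write $H_\lambda=\sum_ih_ih_i^\top$. By Minkowski's inequality and (10),

$$
\big(\mathbb E\ell_\lambda^2\big)^{1/2}\le\sum_i\big(\mathbb E(h_i^\top\mathbf w)^4\big)^{1/2}\le\kappa\,\mathbb E\ell_\lambda .\qquad∎
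$$

### C. Robust PAC-Bayes objective in SLS form

The proxy in Proposition 3 involves the unknown risk. For Gaussian posteriors it can be eliminated. As in the nominal setting of [3], convexity then transfers the certificate to the posterior mean.

**Corollary 2 (Empirical certificate for robust LQ control).** *In the setting of Proposition 3, put $\epsilon_Q=\kappa\sqrt{10\,\gamma_k(x_Q)/n}$. With probability at least $1-\delta$, every Gaussian posterior $Q$ with mean $\bar\theta$ and $\epsilon_Q<1$ satisfies*

$$
R^\star(\bar\theta)\le\mathbb E_QR^\star\le\frac{\mathbb E_Q\widehat R_S^\star}{1-\epsilon_Q}.\tag{11}
$$

*Proof.* Second moments are bounded over $\mathcal A(\mathcal D)$. Hence

$$
M\mapsto\sup_{\mathcal D'\in\mathcal A(\mathcal D)}\big(\mathbb E_{\mathcal D'}\|M\mathbf w\|^2\big)^{1/2}
$$

is a finite seminorm. It follows that $R^\star$ is convex in $\theta$ and grows at most quadratically. Jensen's inequality gives the first bound.

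Write $\theta\sim Q$ as an affine function of a standard Gaussian vector $\zeta$, and let $g(\zeta)=R^\star(\theta)^{1/2}$. Being a seminorm of an affine function, $g$ is a supremum of functions $|a+b^\top\zeta|$. Each of these satisfies $\|b\|^2\le\mathbb E(a+b^\top\zeta)^2\le\mathbb Eg^2$. So $g$ is $(\mathbb Eg^2)^{1/2}$-Lipschitz, and the Poincaré inequality gives

$$
\operatorname{Var}(g^2)\le4\,\mathbb E\big[g^2\|\nabla g\|^2\big]\le4(\mathbb Eg^2)^2 .
$$

Thus $\mathbb E_Q[\sigma^2]\le5\kappa^2(\mathbb E_QR^\star)^2$. Substitute this into (6) and rearrange. ∎

**Remark 2 (Computation and comparison).** With $\widehat\Sigma=\frac1n\sum_i\mathbf w_i\mathbf w_i^\top$,

$$
\widehat R^\star_S(\theta)=\inf_{\lambda\in\Lambda_\theta}\big\{\lambda^\top\rho+\operatorname{tr}(H_\lambda\widehat\Sigma)\big\}.
$$

For a type-2 Wasserstein ball, this is a scalar convex problem. The only property of $\mathcal D$ needed to evaluate (11) is $\kappa$.

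One could instead bound $\widehat\Sigma$ from below using [23], which gives a relative error of order $\kappa\sqrt{(d+\log(1/\delta))/n}$. Bound (11) has $\mathrm{KL}(Q\|P)+k$ in place of $d$, so it is the better choice when the prior is informative or the controller class is small. For Gaussian disturbances without shift, the specialized bound of [3] can be tighter.

## V. Numerical Example

We evaluate the formulas directly, without simulation, in a case covered by both Theorems 1 and 2. Consider the constraint-violation loss

$$
\ell(\theta,\mathbf w)=\min\{1,\ 100\,(\|M(\theta)\mathbf w\|-1)_+\}
$$

on $\mathbb R^d$, with a type-1 ball of radius $\rho=0.02$. The loss and its envelopes lie in $[0,1]$, so both theorems apply with $\sigma=1/2$. Let $n=10^4$ and $x_Q=13$. Suppose that $Q$ is supported on controllers with $\|M(\theta)\|_{\rm op}=1$ and $\|M(\theta)\mathbf w_i\|\le1/2$ for all $i$.

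The Lipschitz constant is $100$, so the penalty in (1) equals $2$. On the other hand, a sample must move by more than $1/2$ before it incurs any loss. The envelope at $\lambda=2$ therefore vanishes at every sample, and $\widehat R^\star_S\le2\rho=0.04$. Finally, $\Gamma_1(22)>13$, so $\gamma_1(13)<22$.

| Bound | Empirical robust term | Complexity term | Certificate |
|---|---|---|---|
| Theorem 1 | $2$ | $\approx0.0333$ | $>2$ |
| Theorem 2, $k=1$ | $\le0.04$ | $<0.0332$ | $<0.074$ |

The first certificate is vacuous at every sample size. The second shows that, under any admissible shift, the randomized controller has $\|M(\theta)\mathbf w\|\ge1.01$ with probability below $7.4\%$.

For the quadratic loss with a type-2 ball, Gaussian disturbances of unknown mean and covariance, and a Gaussian posterior with the same $n$ and $x_Q$, the factor $1/(1-\epsilon_Q)$ in (11) is below $1.35$.

## VI. Conclusion and Future Work

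The exact empirical worst-case risk can replace the Lipschitz surrogate in robust PAC-Bayesian certificates. The additional statistical cost is governed by the number of dual variables, and for transport sets a second-moment condition suffices.

Three questions remain. For $k\ge1$, our budgets must be fixed before the data are seen, so choosing among several requires a union bound. Our lower bound uses a moment ambiguity set, and particular transport costs may admit a smaller correction term. Finally, the SLS results assume known system matrices.
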